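# Three Time Scales for Learning with Quantum Hamiltonian Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian embedding stores $N$ labeled examples in one averaged Hamiltonian and leaves training to a ground-state solver. Generalization improves with $N$, but the effect of $N$ on the solver has not been determined. Here we determine it for algorithms that access the data through time evolution, allowing arbitrary encodings of each input and its row number. Up to factors polynomial in the dimension and the inverse error, the optimal evolution time for a learnable concept class is always $N^0$, $N^{1/2}$ or $N^{3/4}$. These scales correspond exactly to learning from correlational queries, from statistical queries with unlabeled data, and from labeled examples. Conjunctions and halfspaces have exponent $1/2$, and parities have exponent $3/4$. The main step is a statistical-query simulation that remains valid long after the solver can resolve sampling fluctuations. One explicit embedding, independent of the concept class, shows that its range is optimal. As a consequence, adiabatic training paths of bounded speed can keep a gap independent of $N$ only for classes that a kernel already separates with a comparable margin, up to polynomial factors.

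## I. Introduction

Several proposals in quantum machine learning turn a training set into a Hamiltonian and obtain a classifier from its ground state or its dynamics [YGH+25, AGR+26, MJB+26]. In the Hamiltonian embedding model of Molteni, Jeon et al. [MJB+26], each example supplies one term, and the terms are averaged. Low-energy states generalize once the number of examples is large compared with the numbers of qubits and parameters.

This guarantee does not say whether such a state can be reached. The classically hard task in [MJB+26] is solved by a dedicated factoring-based procedure. For other tasks, the authors propose general solvers such as phase estimation, and they ask when gapped adiabatic paths can be guaranteed. A general solver sees only the average, in which one example has weight $1/N$. We therefore ask how the time needed to learn from a data Hamiltonian depends on the number of examples it contains.

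Two scales are evident. Before time $N^{1/2}$, the solver cannot tell the empirical Hamiltonian from its expectation. At time $N$, it can resolve one prescribed example. We show that the full power of labeled data appears strictly between them, at $N^{3/4}$. Below this scale, every solver can be reproduced from unlabeled data and statistical queries, that is, from approximate population averages. At this scale, the ground state of one fixed embedding can be prepared exactly and measured to return labeled examples.

Combined with an analysis of the scale $N^{1/2}$, this classifies all concept classes. The exponent of $N$ is $0$, $1/2$ or $3/4$, and each value corresponds to a standard classical learning model. The lower bounds allow any number of qubits and any encoding depth.

The closest earlier result is classical. Abbe et al. [AKM+21] showed that gradient descent on $N$ examples has statistical-query power at precision sufficiently coarser than $N^{-1/2}$, and can extract examples at precision of order $1/N$. They left the intermediate range open. We borrow their strategy of comparing learning models by simulation and sample extraction, and we locate the transition for Hamiltonian access. Statistical queries have also been used to bound variational quantum training [AK22].

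Wesołowski, Eisert and Pira [WEP26] study the same resource as we do, under the name loss action. Their bounds concern diagonal loss Hamiltonians and depend on the variance and size of the landscape. The quadratic relation between samples and coherent queries appears in quantum oracle sketching [ZZN+26]. Our treatment of times below $N^{1/2}$ combines the hybrid argument [BBBV97, FG98] with the known link between correlations and margins [Fel08, DF19]. To our knowledge, the simulation beyond $N^{1/2}$, the threshold $N^{3/4}$ and the resulting classification are new.

The paper proceeds as follows.

- Section II defines the access model and the training exponent.
- Section III states the classification, the bounds behind it, and the consequences for parities and adiabatic paths.
- Section IV discusses the results. All proofs are in the appendices.

## II. Learning from a data Hamiltonian

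Inputs are $x\in\{0,1\}^d$, and labels are written as signs $s=(-1)^y$. Fix an input distribution $\mu$ and write $\langle f,g\rangle=\mathbb E_\mu[fg]$. For $f:\{0,1\}^d\to[-1,1]$, let $\mathcal D_f$ be the law of $(x,s)$ with $x\sim\mu$ and $\mathbb E[s\mid x]=f(x)$. In particular, $\mathcal D_0$ has uniformly random labels.

For a training set $\mathcal T=((x_\ell,s_\ell))_{\ell=1}^N$ and the readout $O(y)=(I+(-1)^yA)/2$, the data Hamiltonian of [MJB+26] is

$$
H_{\mathcal T}(\alpha)=\frac I2-\frac1{2N}\sum_{\ell=1}^N s_\ell A(x_\ell,\alpha),\qquad A(x,\alpha)=U^\dagger(x,\alpha)AU(x,\alpha). \tag{1}
$$

### A. Hamiltonian learners

**Definition 1 (Hamiltonian learner).** A Hamiltonian learner of time $T$ starts from a data-independent state $\psi_0$ of any finite dimension and evolves it by

$$
i\,\partial_t\psi_t=\Big(D_t+\frac1N\sum_{\ell=1}^N s_\ell A_t(x_\ell,\ell)\Big)\psi_t,\qquad 0\le t\le T. \tag{2}
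$$

The operators $D_t$ and $A_t(x,\ell)$ are Hermitian, piecewise continuous in $t$, and chosen before the data are drawn. They satisfy $\|A_t(x,\ell)\|\le1$. Data-independent unitaries may be inserted at no cost. On a new input $x$, the learner predicts a random sign with mean $\langle\psi_T|B(x)|\psi_T\rangle$, where $B(x)$ is a fixed observable with $\|B(x)\|\le1$.

The *error* is the probability of a wrong prediction, averaged over the training set and the new input. When $B(x)=A(x,\alpha)$, it equals the expected population energy of [MJB+26]. We write $\rho_f$ for the final state averaged over $\mathcal T\sim\mathcal D_f^N$, and $\operatorname{dist}$ for trace distance.

### B. Scope of the model

Equation (2) includes controlled forward and backward evolution under (1). It includes adaptive choices of $\alpha$, since parameters can be held in a register and measurements deferred. It therefore covers phase estimation, adiabatic preparation, and outer loops that measure energy gradients on the device. If prediction uses several copies of a state, all preparations count toward $T$.

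The model excludes algorithms that read individual examples or compute with the exact coefficients of $H_{\mathcal T}$, as in the classical step of sample-based diagonalization. Our spectral conclusion, Corollary 8, does not depend on how the data are accessed.

The encoding may read the row number $\ell$, as if it were appended to the input. This only strengthens the lower bounds. The upper bounds use it to separate repeated inputs and to keep the number of qubits polynomial. When the training inputs are distinct, examples can be extracted in the same time without it (Appendix C).

### C. The training exponent

A *statistical query* (SQ) of tolerance $\tau$ returns the population mean of a chosen $g(x,s)\in[-1,1]$ to within $\tau$ [Kea98]. It is *correlational* (CSQ) if $g(x,s)=s\phi(x)$ [BF02].

Let $\mathcal C=(\mathcal C_d)$ be a class of $\pm1$-valued functions. Learning $\mathcal C$ means reaching error $\varepsilon$ for every $f\in\mathcal C_d$ and every unknown $\mu$. In the classical models, the numbers of queries and examples and the inverse tolerance must be polynomial in $d$ and $1/\varepsilon$. Computation is unrestricted unless stated otherwise. As usual, learning from labeled examples is called PAC learning.

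**Definition 2 (Training exponent).** A number $\theta\ge0$ is achievable for $\mathcal C$ if there is a polynomial $K=K(d,1/\varepsilon)$ with the following property. For all $d$, $\varepsilon$ and $N\ge K$, some Hamiltonian learner of time $KN^\theta$ learns $\mathcal C_d$ to error $\varepsilon$. The training exponent $\theta(\mathcal C)$ is the infimum of the achievable values.

## III. The three regimes

Our main result is the following classification.

**Theorem 3 (Trichotomy).** *For every PAC-learnable class $\mathcal C$, the infimum in Definition 2 is attained and has the following value.*

| Learnability of $\mathcal C$ | $\theta(\mathcal C)$ | Examples |
|---|---|---|
| From correlational queries | $0$ | Single variables |
| From statistical queries and unlabeled examples, but not from correlational queries | $1/2$ | Conjunctions, decision lists, halfspaces |
| From neither | $3/4$ | Parities |

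The classes in the middle row are SQ-learnable [Kea98, DV04]. They contain the conjunctions, which are not CSQ-learnable [Fel11, Theorem 3.5 and Remark 3.6]. The last example follows from Corollary 7. Appendix D derives Theorem 3 from the next three theorems.

### A. Correlations and kernels below $N^{1/2}$

The *margin* $\gamma(\mathcal C_d)$ is the largest $\gamma$ with the following property. There is a map $\Phi$ from inputs into the unit ball of a real Hilbert space such that each $f\in\mathcal C_d$ has a unit vector $w$ with $f(x)\,w\cdot\Phi(x)\ge\gamma$ for all $x$.

**Theorem 4 (Short evolution).** *Consider a Hamiltonian learner of time $T\ge1$, and let $0<\delta<1$.*

*(a) For every $\mu$ and $f$, there is a pure state $\bar\psi_T$ with $\operatorname{dist}(\rho_f,\bar\psi_T)\le T/\sqrt N$. A vector within $\delta$ of $\bar\psi_T$ can be computed from $\operatorname{poly}(d,T/\delta)$ correlational queries of tolerance $1/\operatorname{poly}(d,T/\delta)$.*

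*(b) If $T\le\sqrt N/8$ and the learner learns $\mathcal C_d$ to error $1/4$, then $\gamma(\mathcal C_d)\ge1/(13T)$.*

The kernel in part (b) is read off from the trajectory that the solver follows when the data term is switched off. The proof is in Appendix A.

### B. Statistical queries below $N^{3/4}$

After time $N^{1/2}$, the state can depend strongly on the particular training set and can contain many training inputs. The next theorem shows that the labels still act only through population averages.

**Theorem 5 (Simulation by synthetic labels).** *Let $0<\delta<1$, and consider a Hamiltonian learner of time*

$$1\le T\le\tfrac13\sqrt\delta\,N^{3/4}.$$

*For every $\mu$ and every $f:\{0,1\}^d\to[-1,1]$, Algorithm 1 returns, with probability at least $1-\delta$, a function $h$ such that*

$$\operatorname{dist}(\rho_f,\rho_h)\le\delta .$$

*It uses $\widetilde O((T/\delta)^{11})$ statistical queries to $\mathcal D_f$ of tolerance $\Omega(\delta^2/T^2)$, and $\operatorname{poly}(N/\delta)$ unlabeled examples.*

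The learner can thus be run on fresh inputs labeled according to $h$, with almost the same outcome. The function $h$ need not be close to $f$. If the learner is computationally efficient, the simulation runs in quantum polynomial time (Appendix B).

> **Algorithm 1: Synthetic labels.**
> Set $\tau=\delta^2/(1600T^2)$, $\beta=(\tau/20)(\delta/(4T))^5$, $R=\lfloor4/\tau^2\rfloor+1$ and $h=0$.
> 1. Draw $\lceil\beta^{-1}\ln(R/\delta)\rceil$ independent random tests $\phi$ for $h$. These are bounded functions built from the learner's states on synthetic data (Appendix B.2).
> 2. For each test, query $(s-h(x))\phi(x)/2$ with tolerance $\tau/8$.
> 3. If every answer has absolute value at most $3\tau/8$, return $h$.
> 4. Otherwise choose a test with a larger answer. Add $\pm\tau\phi/2$ to $h$, using the sign of that answer. Clip $h$ to $[-1,1]$ and return to step 1.

The loop is a standard boosting argument [TTV09]. The new step is to prove that passing these tests suffices. Replacing examples one at a time by Gaussian terms, in the spirit of [CDB+23], leaves a third-order error $T^3/N^2$ and so stops at $N^{2/3}$.

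We instead purify the training set, as in the compressed-oracle method [Zha19]. Changing the labels is then almost the same as reflecting the purifying registers, which the learner cannot detect. The part that escapes both the reflection and the tests has size $T^2/N^{3/2}$.

### C. A universal embedding at $N^{3/4}$

Both thresholds are attained.

**Theorem 6 (Extraction of examples).** *Let $m\ge1$ and $N\ge8m$.*

*(a) A Hamiltonian learner of time at most $3\sqrt{mN}$ can output $m$ independent unlabeled examples.*

*(b) There is a parameter-free embedding on $O(\sqrt{mN}\,(d+\log N))$ qubits with the following properties for every training set.*

- *The Hamiltonian $H_{\mathcal T}$ has a unique ground state and a gap of at least $m^{-1/4}N^{-3/4}/17$.*
- *The ground state can be prepared exactly in time at most $4m^{1/4}N^{3/4}$.*
- *With probability at least $1-e^{-m/4}$, a fixed measurement of that state returns $m$ distinct rows of $\mathcal T$ with their labels. The choice of rows is independent of the data.*

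Any algorithm that uses $m$ examples can therefore be run on one copy of this ground state. For intuition, collecting $k$ inputs takes time $\sqrt{kN}$, while comparing labels among $k$ known rows takes time $N/\sqrt k$. These costs balance at $N^{3/4}$. Appendix C proves the theorem and shows that the factor $m^{1/4}$ is also optimal for extraction.

### D. Parities and adiabatic paths

For the parities $\chi_k(x)=(-1)^{k\cdot x}$, the bounds are nearly tight at all sample sizes above $O(d)$.

**Corollary 7 (Parities).** *There are constants $c,C>0$ such that, for $d\ge2$ and $N\ge Cd$, the least time $T^\star$ needed to learn parities to error $1/4$ under the uniform distribution satisfies*

$$c\min\{N^{3/4},2^{d/2}\}\le T^\star\le C\min\{d^{1/4}N^{3/4},2^{d/2}\}.$$

The final spectrum gives no sign of this difficulty. For $A(x)=\prod_iZ_i^{x_i}$, the eigenvalues of $H_{\mathcal T}$ are the training errors of the parities. With $O(d)$ examples, the ground state classifies perfectly and the gap is constant, with high probability. The obstruction appears along every path leading to such a state.

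**Corollary 8 (Closing of the adiabatic gap).** *Let*

$$H(u)=D_u+\frac1N\sum_\ell s_\ell A_u(x_\ell),\qquad u\in[0,1],$$

*be a twice continuously differentiable path of the form (2), with $A_0=0$ and $H(1)=H_{\mathcal T}(\alpha)$. Assume $\|H'(u)\|,\|H''(u)\|\le L$, and let $0<\Delta\le1\le L$. Suppose that for every $\mu$ and $f\in\mathcal C_d$, with probability at least $0.95$, the path has a nondegenerate ground state with gap at least $\Delta$ throughout, and the final ground state has population energy at most $0.1$. Then*

$$\Delta^3=O\big(L^2\max\{N^{-1/2},\gamma(\mathcal C_d)\}\big).$$

*For parities, the assumption for uniform $\mu$ alone gives $\Delta^3=O(L^2\max\{N^{-3/4},2^{-d/2}\})$.*

Halfspaces over $\{0,1\}^d$ have margin $2^{-\Omega(d)}$ [GHR92, She08]. For them, no encoding with polynomial $L$ keeps an inverse-polynomial gap as the training set grows. Both corollaries are proved in Appendix E.

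## IV. Discussion

We have determined what can be learned from a data Hamiltonian at each scale of evolution time. Outside the correlational class, more data provably make training slower. For such tasks, the Hamiltonian should be built from no more examples than generalization requires.

The exponent $3/4$ comes from the condition $O(0)+O(1)=I$, under which a label enters only as a sign. Suppose instead that each term may be an arbitrary bounded function of $(x,s)$. Regard $(x,s)$ as the input and give it the constant label $+1$. Theorems 4(a) and 6(a) then give exponent $0$ for SQ-learnable classes and $1/2$ for all other PAC-learnable classes. Dropping the condition therefore lowers the exponent for conjunctions and for parities.

Two questions remain open. Our universal embedding uses about $\sqrt N$ qubits, and we do not know whether the exponent $3/4$ is attainable with $\operatorname{poly}(d,\log N)$ qubits. Also, Corollary 8 passes through a general adiabatic theorem, so its powers of $N$ need not be optimal.

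## References

- [AGR+26] I. B. Acedo, J. Gonzalez-Conde, P. Rodriguez-Grasa, B. C. Sanders, L. Pira. Quantum Hamiltonian evolution for coherent quantum learning. arXiv:2609.03640.
- [AK22] E. R. Anschuetz, B. T. Kiani. Quantum variational algorithms are swamped with traps. *Nat. Commun.* 13, 2022.
- [AKM+21] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.
- [BBBV97] C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.
- [BF02] N. H. Bshouty, V. Feldman. On using extended statistical queries to avoid membership queries. *JMLR* 2, 2002.
- [CDB+23] C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brandão, J. A. Tropp. Sparse random Hamiltonians are quantumly easy. arXiv:2302.03394.
- [Che98] A. Chefles. Unambiguous discrimination between linearly independent quantum states. *Phys. Lett. A* 239, 1998.
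- [DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. arXiv:1809.09165.
- [DV04] J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. STOC 2004.
- [Fel08] V. Feldman. Evolvability from learning algorithms. STOC 2008.
- [Fel11] V. Feldman. Distribution-independent evolvability of linear threshold functions. arXiv:1103.4904.
- [FG98] E. Farhi, S. Gutmann. Analog analogue of a digital quantum computation. *Phys. Rev. A* 57, 1998.
- [GHR92] M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. *Comput. Complexity* 2, 1992.
- [HMW03] P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. ICALP 2003.
- [JL84] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
- [JRS07] S. Jansen, M.-B. Ruskai, R. Seiler. Bounds for the adiabatic approximation with applications to quantum computation. *J. Math. Phys.* 48, 2007.
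- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.
- [MJB+26] R. Molteni, M. Jeon, P. Braccia, et al. Supervised learning with quantum Hamiltonian embeddings. arXiv:2610.26833.
- [She08] A. A. Sherstov. Halfspace matrices. *Comput. Complexity* 17, 2008.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [WEP26] A. Wesołowski, J. Eisert, L. Pira. Speed limits for coherent quantum learning. arXiv:2612.15679.
- [YGH+25] Q. Ye, S. Geng, Z. Han, W. Li, L.-M. Duan, D.-L. Deng. Quantum automated learning with provable and explainable trainability. arXiv:2502.05264.
- [Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
- [ZZN+26] H. Zhao, A. Zlokapa, H. Neven, et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.

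## Appendix A: Short evolution times

In all lower bounds we pass to the interaction picture of the data-independent operations, so that $D_t=0$. This conjugates $A_t$ and $B$ and preserves their norms.

We use two standard facts. The trace distance of two pure states is at most the distance of their vectors. If $\psi_t$ and $\psi'_t$ evolve from the same state under $H_t$ and $H'_t$, Duhamel's formula gives

$$
\|\psi_T-\psi'_T\|\le\int_0^T\|(H_t-H'_t)\psi_t\|\,dt. \tag{3}
$$

*Proof of Theorem 4(a).* Put $\bar A_t(x)=N^{-1}\sum_\ell A_t(x,\ell)$, and let $\bar\psi_t$ evolve under $\mathbb E[s\bar A_t(x)]$. The vectors $s_\ell A_t(x_\ell,\ell)\bar\psi_t$ are independent and have norm at most one. Their average therefore deviates from its mean by at most $N^{-1/2}$ in root mean square. Applying (3) along $\bar\psi_t$ gives $\mathbb E\|\psi_T-\bar\psi_T\|\le T/\sqrt N$. Convexity of the trace distance proves the first claim.

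To compute $\bar\psi_T$, divide $[0,T]$ into equal steps of length $\kappa\in[\delta/(4T),\delta/(2T)]$. Given the current approximation $\tilde\psi$ in the unit ball, define

$$v(x)=\kappa^{-1}\int_{\rm step}\bar A_t(x)\tilde\psi\,dt,\qquad w=\mathbb E[s\,v(x)].$$

Let $\eta=\kappa^2/8$. The Johnson–Lindenstrauss lemma [JL84] gives a real-linear map $J$ into $\mathbb R^k$, with $k=O(d/\eta^2)$, that preserves all real inner products among the $2^d$ vectors $v(x)$ to within $\eta$. The coordinates of $Jv(x)$ lie in $[-2,2]$. Hence $k$ correlational queries of tolerance $\eta/(2\sqrt k)$ estimate $Jw$ to within $\eta$.

Choose $w'$ in the convex hull of the vectors $\pm v(x)$ such that $Jw'$ is within $\eta$ of this estimate. Such a point exists, since $w$ is one. The difference $w-w'$ is a combination of the $v(x)$ whose coefficients have absolute sum at most two. Therefore

$$\|w-w'\|^2\le\|J(w-w')\|^2+4\eta\le8\eta=\kappa^2 .$$

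Replace $\tilde\psi$ by the projection of $\tilde\psi-i\kappa w'$ onto the unit ball. Linearizing the propagator costs at most $\kappa^2/2$, and using $w'$ costs at most $\kappa^2$. Neither unitary evolution nor the projection increases the earlier error. The total error is at most $3\kappa T/2\le\delta$. ∎

*Proof of Theorem 4(b).* Define

$$g(x)=\langle\psi_0|B(x)|\psi_0\rangle,\qquad v(x)=\big(T^{-1/2}\bar A_t(x)\psi_0\big)_{t\in[0,T]},\qquad \Phi=(g,v)/\sqrt2 .$$

We regard $v(x)$ as an element of a real $L^2$ space, so $\|\Phi(x)\|\le1$. By (3) and Cauchy–Schwarz, $\|\bar\psi_T-\psi_0\|\le T\|\mathbb E_\mu[fv]\|$.

Error at most $1/4$ means that $\mathbb E_\mu[f(x)\operatorname{Tr}\rho_fB(x)]\ge1/2$. Using part (a) and $2T/\sqrt N\le1/4$, we obtain

$$\tfrac14\le\mathbb E_\mu[fg]+2T\|\mathbb E_\mu[fv]\|\le\sqrt{10}\,T\,\|\mathbb E_\mu[f\Phi]\| .$$

This holds for every $\mu$. Thus the convex hull of the points $f(x)\Phi(x)$ has distance at least $1/(13T)$ from the origin. Its nearest point to the origin, normalized, is the required vector $w$. ∎

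## Appendix B: Simulation by statistical queries

Throughout this appendix, $N\ge2$, $\sigma=T/N$ and $\zeta=T^4/N^3$.

### 1. Sensitivity to individual examples

**Lemma 9.** *Replace the labels in (2) by arbitrary real weights. Every partial derivative of $\psi_t$ of total order $r$ in these weights has norm at most $\sigma^r$.*

*Proof.* By the Dyson expansion, the derivative is a sum of $r!$ time-ordered integrals, each over a simplex of volume $t^r/r!$. Each integrand is a product of unitaries and $r$ operators of norm at most $1/N$, applied to $\psi_0$. ∎

### 2. The tests

Fix $h$. A *context* consists of a uniform time $t\in[0,T]$, a uniform ordered pair of distinct rows $\ell,\ell'$, and a synthetic training set from $\mathcal D_h^N$, all independent.

For examples $a=(x_a,s_a)$ and $b=(x_b,s_b)$, let $\psi(a)$ be the state at time $t$ when row $\ell$ is replaced by $a$. Let $\psi(a,b)$ be the state when row $\ell'$ is also replaced by $b$. Put

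$$V(a)=s_aA_t(x_a,\ell),\qquad V'(b)=s_bA_t(x_b,\ell'),$$

$$\Lambda(a,a';b,b')=\psi(a,b)-\psi(a',b)-\psi(a,b')+\psi(a',b').$$

We define two functions with values in $[-1,1]$:

$$\Gamma_1(a_1,a_2,a_3,a_4)=\operatorname{Re}\,\langle\psi(a_1)|V(a_2)V(a_3)|\psi(a_4)\rangle,$$

$$\Gamma_2(a,a',a'',b,b',b'')=\tfrac1{16}\operatorname{Re}\,\langle\Lambda(a,a';b,b')|V(a)V'(b)|\Lambda(a,a'';b,b'')\rangle .$$

To draw a *random test* for $h$, draw a context and choose one of the ten argument positions of $\Gamma_1$ and $\Gamma_2$ uniformly. Fill the other positions of that function with independent samples from $\mathcal D_0$. This leaves a function $g(x,s)$ of the chosen position. The test is its odd part,

$$\phi(x)=\tfrac12\big(g(x,1)-g(x,-1)\big).$$

Drawing a test requires only unlabeled examples.

### 3. Comparing two labelings

Draw $x\sim\mu$. Given $x$, draw independent signs $s$ and $s'$ with means $h(x)$ and $f(x)$. Let $E$ be the event $s\ne s'$, and let $p=\Pr[E]$.

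For $p>0$, let $\nu$ be the law of $(x,s)$ given $E$. Let $\bar\nu$ be the same law with the label replaced by an independent uniform sign. Define

$$e_j=\mathbb E_{\rm context}\big[\mathbb E_\nu\Gamma_j-\mathbb E_{\bar\nu}\Gamma_j\big],\qquad j=1,2,$$

where all arguments are drawn independently from the indicated law.

**Lemma 10 (Comparison).** *If $p>0$, then*

$$
\operatorname{dist}(\rho_f,\rho_h)^2\le8\zeta+128\zeta^2+8T^2\Big[p\,e_1+16\big(1-\tfrac1N\big)p^2e_2\Big]. \tag{4}
$$

*Proof.* **Purification.** Let $\mathcal K$ be the $L^2$ space of the triple $(x,s,s')$, and let $\mathcal H$ be the learner's space. Viewed as a function of $N$ independent triples, the state obtained from the labels $s_\ell$ is a unit vector $\Psi_t\in\mathcal K^{\otimes N}\otimes\mathcal H$. Define $\Psi'_t$ in the same way from the labels $s'_\ell$. The reduced states of $\Psi_T$ and $\Psi'_T$ on $\mathcal H$ are $\rho_h$ and $\rho_f$.

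On $\mathcal K$, let $\Pi$ be multiplication by $1_E$, and let $P$ be the orthogonal projector onto the span of the function $1_E$. Put

$$Q=\Pi-P,\qquad W=I-2Q .$$

The projector $Q$ restricts a function to $E$ and subtracts its conditional mean there. It annihilates constants, so the reflection $W$ fixes them. A subscript $\ell$ will denote action on the $\ell$th copy of $\mathcal K$.

Let $G_\ell$ be multiplication by $s_\ell A_t(x_\ell,\ell)$. Then $\Psi_t$ evolves under $N^{-1}\sum_\ell G_\ell$, and $\Psi'_t$ evolves under $N^{-1}\sum_\ell(I-2\Pi_\ell)G_\ell$.

The operator $G_\ell$ commutes with $\Pi_\ell$. The reflection $W$ equals $P-Q$ on the range of $\Pi$ and the identity on its complement. Consequently,

$$
W_\ell(I-2\Pi_\ell)G_\ell W_\ell=G_\ell-2\big(P_\ell G_\ell P_\ell+Q_\ell G_\ell Q_\ell\big). \tag{5}
$$

The vector $W^{\otimes N}\Psi'_t$ has the same reduced state as $\Psi'_t$ and the same initial value as $\Psi_t$. Applying (3) and (5), followed by Cauchy–Schwarz, gives

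$$
\operatorname{dist}(\rho_f,\rho_h)^2\le8T^2\,\mathbb E_t\big[\|X_t\|^2+\|Y_t\|^2\big], \tag{6}
$$

where $t$ is uniform in $[0,T]$ and

$$X_t=\frac1N\sum_\ell P_\ell G_\ell P_\ell\Psi_t,\qquad Y_t=\frac1N\sum_\ell Q_\ell G_\ell Q_\ell\Psi_t .$$

**The term $X_t$.** With the other rows fixed, $P_\ell G_\ell P_\ell\Psi_t$ equals $1_E\,(\mathbb E_\nu V)(\mathbb E_\nu\psi)$. Its squared norm is $p\,\mathbb E_\nu\Gamma_1$. Moreover $\mathbb E_{\bar\nu}\Gamma_1=0$, because $\mathbb E_{\bar\nu}V=0$. Convexity of the squared norm gives

$$
\mathbb E_t\|X_t\|^2\le p\,e_1. \tag{7}
$$

**The term $Y_t$.** Setting the weight of row $\ell$ to zero changes $\Psi_t$ by at most $\sigma$, by Lemma 9. The resulting vector does not depend on that row, so $Q_\ell$ annihilates it. Hence $\|Q_\ell\Psi_t\|\le\sigma$, and the diagonal terms of $\|Y_t\|^2$ contribute at most $\sigma^2/N$.

For $\ell\ne\ell'$, the projector $Q_\ell$ commutes with $G_{\ell'}$ and $Q_{\ell'}$, and likewise with the indices exchanged. The corresponding cross term is therefore

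$$\langle Q_\ell Q_{\ell'}\Psi_t|\,G_\ell G_{\ell'}\,|Q_\ell Q_{\ell'}\Psi_t\rangle .$$

The function $Q_\ell Q_{\ell'}\Psi_t$ vanishes unless $E$ holds in both rows. When it holds and the synthetic rows are $a$ and $b$, the value is $\mathbb E_{a',b'\sim\nu}\Lambda(a,a';b,b')$. It follows that

$$
\mathbb E_t\|Y_t\|^2\le\frac{\sigma^2}N+16\big(1-\tfrac1N\big)p^2\;\mathbb E_{\rm context}\,\mathbb E_\nu\Gamma_2 . \tag{8}
$$

**Cancellation under symmetric labels.** We claim that, in every context,

$$
|\mathbb E_{\bar\nu}\Gamma_2|\le\sigma^6. \tag{9}
$$

Give rows $\ell,\ell'$ the inputs $x,x'$ and weights $w,w'\in\{0,\pm1\}$. By interpolation, the state equals

$$\sum_{i,j=0}^2w^iw'^j\psi_{ij}(x,x').$$

For a function $F$ of one weight, the coefficients of $w$ and $w^2$ are $\frac12(F(1)-F(-1))$ and $\frac12(F(1)+F(-1))-F(0)$. These are weighted averages of $F'$ and $F''/2$ over $[-1,1]$. Lemma 9 therefore gives

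$$\|\psi_{ij}\|\le\frac{\sigma^{i+j}}{i!\,j!}.$$

A row of weight zero has no effect. Thus $\psi_{0j}$ does not depend on $x$, and $\psi_{i0}$ does not depend on $x'$. These terms cancel in $\Lambda$, leaving only $i,j\in\{1,2\}$.

Expand the two copies of $\Lambda$ in $\Gamma_2$ with indices $(i,j)$ and $(i',j')$. Flipping the labels of $a,a',a''$ together preserves their law under $\bar\nu$ and multiplies a term by $(-1)^{1+i+i'}$. Only terms with $i+i'=3$ survive the expectation. Flipping the labels of $b,b',b''$ similarly forces $j+j'=3$.

There are $16\cdot4$ surviving terms, each of size at most $\sigma^6/4$. With the prefactor $1/16$, this proves (9).

Finally, substitute (7), (8) and (9) into (6). The identities $T^2\sigma^2/N=\zeta$ and $T^2\sigma^6=\zeta^2$ give (4). ∎

### 4. Analysis of Algorithm 1

*Proof of Theorem 5.* Call $h$ *good* if a random test for $h$ satisfies $|\langle f-h,\phi\rangle|>\tau$ with probability at most $\beta$. We first show that a good $h$ has $\operatorname{dist}(\rho_f,\rho_h)\le\delta$.

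Under the coupling above, the two Hamiltonians differ in expected operator norm by at most $2p$. By (3), $\operatorname{dist}(\rho_f,\rho_h)\le2pT$. We may therefore assume $p>\delta/(2T)$.

For any $g(x,s)$ with odd part $\phi$, the identity $s1_E=(s-s')/2$ gives

$$
p\,(\mathbb E_\nu g-\mathbb E_{\bar\nu}g)=p\,\mathbb E_\nu[s\phi(x)]=\tfrac12\langle h-f,\phi\rangle . \tag{10}
$$

Change the arguments of $\Gamma_j$ from $\nu$ to $\bar\nu$ one at a time. By (10), $pe_1$ is a sum of four terms of the form $\frac12\mathbb E\langle h-f,\phi\rangle$, and $pe_2$ is a sum of six. In each term, $\phi$ is a test with a specified position. Its other arguments, at most five, are drawn from $\nu$ or $\bar\nu$ instead of $\mathcal D_0$.

Both laws have density at most $2/p$ relative to $\mathcal D_0$. Specifying the position costs a further factor of ten. Since $|\langle h-f,\phi\rangle|\le2$, each term satisfies

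$$\mathbb E|\langle h-f,\phi\rangle|\le\tau+20\beta(2/p)^5\le2\tau .$$

Thus $p|e_1|\le4\tau$ and $p|e_2|\le6\tau$. The hypothesis on $T$ gives $\zeta\le\delta^2/81$, so Lemma 10 yields

$$\operatorname{dist}(\rho_f,\rho_h)^2\le\delta^2/8+800T^2\tau<\delta^2 .$$

It remains to show that the algorithm returns a good function. An update uses a test with $|\langle f-h,\phi\rangle|>\tau/2$ and moves in the correct direction. It lowers $\langle f-h,f-h\rangle$ by more than $\tau^2/4$, and clipping cannot increase this quantity. Its initial value is at most one, so there are at most $R$ rounds.

A test with $|\langle f-h,\phi\rangle|>\tau$ always prevents termination. If $h$ is not good, a round misses all such tests with probability at most $\delta/R$. A union bound gives the stated success probability. The number of queries is

$$O\big(R\beta^{-1}\ln(R/\delta)\big)=\widetilde O\big((T/\delta)^{11}\big),$$

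and each test uses at most $N+5$ unlabeled examples. ∎

For computational efficiency, assume that uniform polynomial-size circuits prepare $\psi_t$ from an explicit training set, including its phase, and block-encode $A_t(x,\ell)$, to any inverse-polynomial precision. A test is a combination of at most $32$ inner products, which Hadamard tests estimate. Each test stores its own training set, so evaluating it does not require evaluating $h$.

The value $h(x)$ is a Lipschitz function of at most $R$ stored test values. All queries and synthetic samples can therefore be produced to inverse-polynomial accuracy in quantum polynomial time.

## Appendix C: Extracting examples

Both constructions split the rows into blocks of $q$ and give each block its own register. The term for a row acts only on the register of its block. Unused rows have $A=0$.

### 1. Unlabeled examples

*Proof of Theorem 6(a).* Take $m$ blocks of size $q=\lfloor N/m\rfloor$, and set

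$$A(x,\ell)=|\ell,x\rangle\langle0|+|0\rangle\langle\ell,x| .$$

In each block, the generator in (2) couples $|0\rangle$ to $q^{-1/2}\sum_\ell s_\ell|\ell,x_\ell\rangle$ with strength $\sqrt q/N$. All blocks reach the latter state simultaneously, at time $\pi N/(2\sqrt q)\le3\sqrt{mN}$. Measurement returns the input of a uniform row from each block. ∎

### 2. The universal embedding

*Proof of Theorem 6(b).* Take $\lfloor N/q\rfloor$ blocks, with

$$q=\big\lfloor\sqrt{N/(8m)}\big\rfloor\ge1,\qquad\lambda=\sqrt{q+1}>(N/(8m))^{1/4}.$$

Each register contains basis states $|0\rangle$, $|\bot\rangle$, $|\ell,x,1\rangle$ and $|\ell,x,2\rangle$. This gives the stated qubit count. Define

$$A(x,\ell)=\tfrac1{\sqrt2}\big(|\ell,x,1\rangle\langle0|+|\ell,x,2\rangle\langle\ell,x,1|+\text{h.c.}\big).$$

These operators are conjugates of one readout with spectrum $\{0,\pm1\}$ by efficient classical reversible circuits.

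**Spectrum.** For one block, put $S=\sqrt2\sum_\ell s_\ell A(x_\ell,\ell)$ and

$$|a\rangle=q^{-1/2}\sum_\ell s_\ell|\ell,x_\ell,1\rangle,\qquad|b\rangle=q^{-1/2}\sum_\ell|\ell,x_\ell,2\rangle .$$

Then

$$S|0\rangle=\sqrt q\,|a\rangle,\qquad S|a\rangle=\sqrt q\,|0\rangle+|b\rangle,\qquad S|b\rangle=|a\rangle .$$

On the span of these three vectors, the eigenvalues are $0$ and $\pm\lambda$. On its orthogonal complement, only the coupling between levels 1 and 2 acts, so the eigenvalues lie in $\{0,\pm1\}$. The top eigenvector is unique and equals

$$|g\rangle=\tfrac1{\sqrt2}\Big(\tfrac{\sqrt q}{\lambda}|0\rangle+|a\rangle+\tfrac1\lambda|b\rangle\Big).$$

Since $H_{\mathcal T}=I/2-(2\sqrt2N)^{-1}\sum_{\rm blocks}S$, its ground state is the product of these vectors. Using $\lambda\ge\sqrt2$, its gap is at least

$$\frac{\lambda-1}{2\sqrt2N}\ge\frac{(1-2^{-1/2})\lambda}{2\sqrt2N}\ge\frac{m^{-1/4}N^{-3/4}}{17}.$$

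**Preparation.** Evolve for time $\pi N/(\sqrt2\lambda)\le4m^{1/4}N^{3/4}$. This applies $e^{-i\pi S/(2\lambda)}$ to every block, and

$$e^{-i\pi S/(2\lambda)}|0\rangle=\lambda^{-2}|0\rangle-\tfrac{\sqrt q}\lambda\big(i|a\rangle+\lambda^{-1}|b\rangle\big).$$

Start each block in $c|0\rangle+\sqrt{1-c^2}\,|\bot\rangle$, where $c=\lambda/\sqrt{2q}\le1$. After the evolution, multiply level 1 by $i$ and level 2 by $-1$. The component on these two levels is now exactly that of $|g\rangle$. The remainder is a data-independent vector in the span of $|0\rangle$ and $|\bot\rangle$. Rotating it onto $|0\rangle$ produces $|g\rangle$.

**Measurement.** We use a filter of the kind familiar from unambiguous state discrimination [Che98]. Its Kraus operator multiplies level 1 by $1/\lambda$, fixes level 2, and annihilates the rest. It maps $|g\rangle$ to

$$\frac1{\lambda\sqrt q}\sum_\ell|\ell,x_\ell\rangle\otimes\frac{s_\ell|1\rangle+|2\rangle}{\sqrt2}.$$

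With probability $1/(q+1)$, we can therefore read $(\ell,x_\ell,s_\ell)$ without error for a uniform row of the block. Neither this probability nor the law of $\ell$ depends on the data.

The blocks are independent, and the expected number of successes is

$$\frac{\lfloor N/q\rfloor}{q+1}\ge\frac N{4q^2}\ge2m .$$

By the Chernoff bound, fewer than $m$ blocks succeed with probability at most $e^{-m/4}$. ∎

If the training inputs are distinct, row numbers can be avoided at the cost of more qubits. Give every possible input its own three-level register with the same coupling. After time $\sigma N$, with $\sigma\le1$, the register of a training input is in the state

$$\cos^2\tfrac\sigma2\,|0\rangle-is\,\tfrac{\sin\sigma}{\sqrt2}\,|1\rangle-\sin^2\tfrac\sigma2\,|2\rangle .$$

All other registers remain in $|0\rangle$. Direct measurement finds each training input independently with probability $\Theta(\sigma^2)$. Equalizing the last two amplitudes with a filter instead returns each labeled example with probability $2\sin^4(\sigma/2)$. For $N/m$ larger than a constant, this again gives times $O(\sqrt{mN})$ and $O(m^{1/4}N^{3/4})$.

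### 3. Optimality of the extraction rate

**Lemma 11.** *Let the examples be uniform on $\{0,1\}^d\times\{\pm1\}$. Suppose a learner of time $T$ outputs at most one triple $(\ell,x,s)$ for each row. Let $m_+$ be the expected number of correct triples. Let $m_-$ be the expected number with the correct input and the wrong label. Then*

$$\sqrt{m_+}\le\sqrt{m_-}+\sqrt{N2^{1-d}}+T^2/N^{3/2}.$$

*Proof.* By adding ancillas, assume the output measurement is projective. Give row $\ell$ the weight $ws_\ell$, and let $v_\ell(w)$ be the projection of the final state onto outputs containing $(\ell,x_\ell,s_\ell)$.

By definition, $\sum_\ell\mathbb E\|v_\ell(1)\|^2=m_+$. By label symmetry, $\sum_\ell\mathbb E\|v_\ell(-1)\|^2=m_-$. At $w=0$ the state does not depend on row $\ell$, so $\mathbb E\|v_\ell(0)\|^2\le2^{-d-1}$. Lemma 9 gives

$$\|v_\ell(1)+v_\ell(-1)-2v_\ell(0)\|\le(T/N)^2 .$$

The claim follows from the triangle inequality for the norm $(\sum_\ell\mathbb E\|\cdot\|^2)^{1/2}$. ∎

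When $2^d\gg N$, extracting $m$ examples without label errors thus requires $T=\Omega(m^{1/4}N^{3/4})$.

## Appendix D: The training exponent

*Proof of Theorem 3.* **Upper bounds.** If $\mathcal C$ is learnable from $m$ labeled examples, extract them using Theorem 6(b). Increasing $m$ by $O(\log(1/\varepsilon))$ makes the extraction failure probability at most $\varepsilon/2$. Hence $3/4$ is achievable.

Next consider $k$ adaptive correlational queries of tolerance $\tau$. Reserve a separate group of $N'=\lfloor N/(2k)\rfloor$ rows for each query. For the query $s\phi(x)$, put $A=\phi(x)Z$ on its group and $A=0$ elsewhere.

Evolving $|+\rangle$ for time $N/(2N')=O(k)$ gives $\langle Y\rangle=\sin r$, where $r\in[-1,1]$ is the empirical mean of the query on that group. Repeating this $O(\tau^{-2}\log(k/\varepsilon))$ times estimates $r$ to within $\tau/2$.

Each group is independent of its query. By Hoeffding's inequality, $r$ is within $\tau/2$ of the population mean once $N'$ exceeds a constant times $\tau^{-2}\log(k/\varepsilon)$. All answers are then valid except with probability $\varepsilon/2$. The total time is bounded independently of $N$, so $0$ is achievable for CSQ-learnable classes.

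A general statistical query has the form $g_0(x)+sg_1(x)$. Estimate its second part as above and its first part from fresh unlabeled examples. Apply Theorem 6(a) to the unused half of the rows to obtain these examples, along with any others the algorithm requests. Restricting to half of the rows changes the time by a constant factor. Hence $1/2$ is achievable for classes learnable from statistical queries and unlabeled examples.

**Lower bounds.** Suppose some $\theta<3/4$ is achievable with polynomial $K\ge1$. Choose

$$N=\big\lceil(3K/\sqrt\varepsilon)^{1/(3/4-\theta)}\big\rceil .$$

Both $N$ and $T=KN^\theta$ are polynomial in $d$ and $1/\varepsilon$, and Theorem 5 applies with $\delta=\varepsilon$. Run Algorithm 1, then simulate the learner on a training set from $\mathcal D_h^N$. The resulting randomized predictor has expected error at most $3\varepsilon$. Choosing its more likely label at each input at most doubles this error. Thus $\mathcal C$ is learnable from statistical queries and unlabeled examples.

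If some $\theta<1/2$ is achievable, choose $N=\lceil(K/\varepsilon)^{1/(1/2-\theta)}\rceil$, so that $T/\sqrt N\le\varepsilon$. Theorem 4(a) with $\delta=\varepsilon$ gives a predictor of error $O(\varepsilon)$ from polynomially many correlational queries. Together, these implications give the three rows of the table. ∎

## Appendix E: Parities and adiabatic paths

*Proof of Corollary 7.* The lower bound holds for all $d,N\ge2$. Apply Lemma 10 with $h=0$ and $f=\chi_k$ for uniform $k$. Then $p=1/2$ and $\bar\nu=\mathcal D_0$, and $\nu$ has density $1-s\chi_k(x)$ relative to $\mathcal D_0$. The contexts and the functions $\Gamma_j$ do not depend on $k$.

For a nonempty set $S$ of argument positions,

$$\mathbb E_k\prod_{i\in S}\chi_k(x_i)=1\Big[\bigoplus_{i\in S}x_i=0\Big].$$

The event on the right has probability $2^{-d}$. Expanding the product of densities therefore gives $|\mathbb E_ke_1|\le15\cdot2^{-d}$ and $|\mathbb E_ke_2|\le63\cdot2^{-d}$. Hence

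$$
\mathbb E_k\operatorname{dist}(\rho_{\chi_k},\rho_0)^2\le8\zeta+128\zeta^2+2100\,T^22^{-d}. \tag{11}
$$

The predictions from $\rho_{\chi_k}$ have correlation at least $1/2$ with $\chi_k$. Those from $\rho_0$ have average correlation at most $2^{-d}\le1/4$. The average trace distance is therefore at least $1/8$, and the left side of (11) is at least $1/64$. This forces $T=\Omega(\min\{N^{3/4},2^{d/2}\})$.

For the first upper bound, extract $d+10$ examples by Theorem 6(b) and use Gaussian elimination.

For the second, take $A(x)=\sum_k\chi_k(x)|k\rangle\langle k|\otimes Z$. The target has empirical correlation one. By Hoeffding's inequality, all other parities have empirical correlation in $[-1/2,1/2]$, except with probability $2^{d+1}e^{-N/8}$. Constant evolution time thus gives a coherent bounded-error test for the target. Quantum search finds a marked item among $2^d$ with $O(2^{d/2})$ uses of such a test and its inverse [HMW03]. ∎

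*Proof of Corollary 8.* Follow the path at uniform speed for time $T$. For a nondegenerate ground state with gap at least $\Delta$, the adiabatic theorem [JRS07, Theorem 3] bounds the trace distance to the final ground state by

$$\frac1T\left[\frac{\|H'(0)\|+\|H'(1)\|}{\Delta^2}+\int_0^1\Big(\frac{\|H''\|}{\Delta^2}+\frac{7\|H'\|^2}{\Delta^3}\Big)du\right]\le\frac{10L^2}{T\Delta^3}.$$

Take $T=100L^2/\Delta^3$. The initial ground state is data-independent because $A_0=0$. We thus obtain a Hamiltonian learner with error at most $0.05+0.1+0.1=1/4$.

By Theorem 4(b), either $T>\sqrt N/8$ or $T\ge1/(13\gamma(\mathcal C_d))$. This gives the first bound. For parities, use the lower bound just proved instead. ∎
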